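# THE DEGREE OF AN EFFICIENT EXPLICIT ESTIMATOR IN NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallant's polynomial explicit estimator has the least average mean square error among polynomials of a given degree in the observations. The smallest degree which brings it within a factor $1+\varepsilon$ of the Bayes risk is studied as the sample size $n$ grows. The errors are normal, and the prior has compact support and a positive continuous density for the regression parameters.

The answer depends on the arithmetic of the design. For the time of maximum yield in Gallant's chemical example, the degree has exact order $(\log n)^{1/r}(\log\log n)^{1-1/r}$ when finitely many sampling times of rational rank $r$ are replicated, provided that the times are badly approximable and include certain doubles. For times spread over an interval the order is $\log\log n$, and no bounded design attains error $O(1/n)$ with a degree of smaller order.

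For a coefficient of a $p$-parameter exponential regression, the order is $(\log n/\log\log n)^{p/r}$ under a badly approximable replicated design of rank $r>p$. For inputs spread over a cube, a cubic is asymptotically efficient and, when $p=1$, no quadratic is.

**Key Words:** Nonlinear regression; Explicit estimators; Asymptotic efficiency; Design; Diophantine approximation; Remez inequality

## 1. Introduction

Gallant (1978) proposed to estimate a parametric function by the polynomial in the responses which minimizes average mean square error. He proved, under a moment condition, that this estimator approaches the Bayes rule as its degree increases with the sample size held fixed. In his example, with twelve observations, degree one was nearly enough. The Bayes risk falls as observations are added, however, and the polynomial must keep pace. How fast must its degree grow?

Approximation of an analytic function by polynomials suggests the answer $\log n$. This is correct for Gallant's design, but only because his sampling times are commensurable. An arbitrarily small displacement of two of them lowers the order to $(\log n\,\log\log n)^{1/2}$. Spreading the times over an interval lowers it to $\log\log n$. Designs with nearly the same information matrix may therefore need degrees of different orders.

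I know of no earlier determination of this degree. Alghamdi and Calmon (2021) gave a rate of convergence in the degree for a scalar normal location problem with the noise level fixed. The same restricted risk is studied in high-dimensional problems by Schramm and Wein (2022). Kobayashi and Wynn (2013) lowered the degree of efficient estimating equations in algebraic models, their estimators being defined implicitly. The closest mathematical work is that of Coman and Poletsky (2010) and Kadyrov and Lawrence (2014), who related the growth of polynomials on exponential curves to Diophantine approximation. Their growth rate $d^r\log d$ reappears in Section 4 when $p=1$.

Section 2 fixes the setting, and Section 3 describes a general means of reducing degree. Exponential regression is treated in Section 4 and Gallant's example in Section 5. Section 6 discusses the scope of the results. Formal statements and proofs are in the Appendix.

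## 2. The Structure of the Problem

Let

$$y_t=f(x_t,\theta)+e_t\qquad(t=1,\dots,n),$$

with independent $N(0,\sigma^2)$ errors. Write $f(\theta)$ for the $n$-vector of means and $F(\theta)$ for its $n\times p$ Jacobian. The function to be estimated is $g(\theta)$. The following assumptions are in force throughout.

**The prior.** Under $\rho$, the parameters $\theta$ and $\sigma$ are independent, and $\sigma$ lies in a compact subset of $(0,\infty)$. The parameter $\theta$ has a positive continuous density $\pi$ on $\Theta$, the closure of a bounded open set whose boundary has measure zero.¹

**The model.** The inputs, which may depend on $n$, lie in a fixed compact set, and their empirical distribution converges weakly to some $H$. The functions $f$ and $g$ extend holomorphically in $\theta$ to a complex neighborhood $U$ of $\Theta$, with $f$ jointly continuous. The matrix $\mathcal I(\theta)=\lim F'F/n$ is positive definite on $\Theta$, and $\nabla g$ does not vanish identically there.

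Let $R_n(d)$ be the least average mean square error among polynomials in $y$ of degree at most $d$, and let $R_n(\infty)$ be the Bayes risk. A sequence of estimators is *efficient* if the ratio of its average mean square error to $R_n(\infty)$ tends to one. For fixed $\varepsilon>0$, put

$$d_n=\min\{d:\ R_n(d)\le(1+\varepsilon)R_n(\infty)\}.$$

The symbol $\asymp$ means that the ratio of two quantities stays between positive constants for large $n$.

A design is *diffuse* if there are a cube $B$ and a constant $c>0$ such that, for large $n$, every open subcube of $B$ with side $(\log n)^{-2}$ contains at least $cn$ times its volume in inputs. An equally spaced grid is an instance.

A design is *replicated* if it uses a fixed finite set of points, each with a positive limiting frequency. The vector of average responses at these points is denoted by $\bar y$. The points generate an additive group $\mathcal G$, whose rank $r$ is the largest number of them that are independent over the rationals.

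Let the inputs have dimension $k$, and let $\xi_1,\dots,\xi_r$ be a basis of $\mathcal G$. Consider the condition

$$\Big|\sum a_i\xi_i\Big|\ge c\,|a|^{1-r/k-\omega}\quad\text{for all nonzero }a\in\mathbb Z^r.\tag{$D_\omega$}$$

The design is *badly approximable* if $(D_0)$ holds for some $c>0$. It is *Diophantine* if for each $\omega>0$ the condition holds for some $c>0$. Almost every choice of at least $k$ design points is Diophantine, by the Borel–Cantelli lemma. When $k=1$, points which span a real number field over the rationals are badly approximable, as one sees by taking norms. This includes every design of rank one.

## 3. Reduction of Degree

For a replicated design which identifies $\theta$, degree $O(\log n)$ suffices for efficiency. This is Theorem 1(i) of the Appendix. It is a routine use of polynomial approximation, in the manner of Lepski, Nemirovski and Spokoiny (1999).

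To do better, one estimates the powers of $\theta$ separately. Suppose that every monomial $\theta^\alpha$ has a polynomial estimator $Z_\alpha$ of degree $b$ with error at most $n^{-1/3}\Lambda^{|\alpha|}$. These estimators are crude. For large $|\alpha|$ the permitted error exceeds the quantity estimated. Nevertheless, Theorem 1(ii) shows that, under mild limits on $b$ and $\Lambda$, every analytic $g$ then has an efficient estimator of degree

$$O(b\log\Lambda).$$

The reason is that $Z_\alpha Z_\beta-Z_{\alpha+\beta}$ is small relative to $\Lambda^{|\alpha+\beta|}$. Apart from terms containing $J+1$ such differences, a polynomial of any degree in the estimate of $\theta$ can be rewritten with degree $2J+1$ in the $Z_\alpha$. It is enough to take $J$ proportional to $\log\Lambda$. Kobayashi and Wynn (2013) likewise discard a power of an ideal to simplify estimating equations.

## 4. Exponential Regression

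Let $f(x,\theta)=e^{x'\theta}$ with $x\in\mathbb R^p$, and let $g$ be a coordinate of $\theta$. A product of average responses estimates the response at a sum of design points. Polynomials of degree $d$ thus have access to about $d^r$ virtual design points, which become closely spaced when $\mathcal G$ is dense.

Theorem 2 shows that $d_n=o(\log n)$ for all coordinates if and only if $\mathcal G$ is dense in $\mathbb R^p$. For a badly approximable design with $r>p$,

$$d_n\asymp\left(\frac{\log n}{\log\log n}\right)^{p/r}.$$

For a diffuse design the degree need not grow. The explicit cubic is efficient for every $p$, while for $p=1$ the explicit quadratic is not.

## 5. Example

Gallant's model for the yield of an intermediate product, and the time at which that yield is greatest, are

$$f(x,\theta)=\frac{\theta_1(e^{-x\theta_2}-e^{-x\theta_1})}{\theta_1-\theta_2},\qquad g(\theta)=\frac{\log(\theta_1/\theta_2)}{\theta_1-\theta_2}.$$

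Let the sampling times be positive. Let $\Theta\subset\{\theta_1>\theta_2>0\}$ contain his central value $\tau=(1.4,.4)$ in its interior.

Call a replicated design of rank $r$ *paired* if it includes

$$\xi_1,\ 2\xi_1,\ 4\xi_1\qquad\text{and}\qquad\xi_j,\ 2\xi_j\quad(j=2,\dots,r),$$

where $\xi_1,\dots,\xi_r$ are rationally independent. Theorem 4 states that, for a paired, badly approximable design,

$$d_n\asymp(\log n)^{1/r}(\log\log n)^{1-1/r}.$$

Every rank occurs, as the choice $\xi_j=2^{(j-1)/r}$ shows. Diffuse designs give the order obtained by setting $r=\infty$. Three instances appear in Table 1.

**Table 1. Degree needed to estimate the time of maximum yield**

| Sampling times | Order of $d_n$ |
|---|---|
| $.25,\ .5,\ 1,\ 1.5,\ 2,\ 4$, replicated (Gallant's design) | $\log n$ |
| $.25,\ .5,\ 1,\ 1.5,\ \xi,\ 2\xi$, replicated, with $\xi>0$ a quadratic irrational | $(\log n\,\log\log n)^{1/2}$ |
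| $x_t=4t/n$ | $\log\log n$ |

The lower bounds apply to every sequence of polynomial estimators with average mean square error $O(1/n)$. For these designs, full efficiency therefore requires the same order of degree as the usual rate of convergence.

## 6. Discussion

The saving in degree depends on the model as well as the design. Suppose that $f=\theta_1f_0(x,\theta_2)$ and $g=\theta_2$. The bias of an estimator of degree $d$ is a polynomial of degree at most $d$ in $\theta_1$, whose value at $\theta_1=0$ is a constant minus $\theta_2$. Extrapolation from an interval to zero enlarges such a polynomial by at most $e^{Cd}$. Hence error $O(1/n)$ requires $d\ge c\log n$ under every design.

Pairing is used only for the upper bound in Section 5. The exact order for a general unpaired design is not determined here, nor are the constants implied by $\asymp$. The results concern large $n$ and do not detract from Gallant's finding at $n=12$.

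## Appendix: Theorems and Proofs

### A.1. Conventions and Known Results

The letters $c,C$ denote positive constants which may change from line to line, and $n$ is taken large. An event has *high probability* if its complement has probability $O(n^{-K})$ for every $K$, uniformly in $(\theta,\sigma)$. *Analytic* means holomorphic and real at real points. The *mass* of a polynomial, or of a linear combination of translations, is the sum of the absolute values of its coefficients.

Four known results are used.

**(F1)** A polynomial $W$ of degree $d$ in normal variables satisfies $EW^4\le9^d(EW^2)^2$ (Janson 1997, Ch. 5).

**(F2)** Let $K\subset\mathbb R^q$ be compact and let $U$ be a complex neighborhood of it. There are $c,C$ such that every bounded analytic $h$ on $U$ is within $Ce^{-cm}\sup_U|h|$, on $K$, of a real polynomial of degree $m$. This is the Bernstein–Walsh theorem in several variables (Siciak 1962).

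**(F3)** If a real polynomial of degree $M$ is bounded by one on half the volume of a fixed cube, it is bounded by $e^{CM}$ on the cube (Brudnyi and Ganzburg 1973). Consequently its mass is at most $e^{CM}$.

**(F4)** The points of a fixed cube in $\mathbb R^q$ within distance $\delta\le1$ of the zeros of a nonzero real polynomial of degree $M$ have volume at most $C\sum_{j=1}^q(M\delta)^j$ (Wongkew 1993).

### A.2. Reduction of Degree

Put

$$a(\theta)=F(F'F)^{-1}\nabla g,\qquad V=\int\sigma^2\,\nabla g'\,\mathcal I^{-1}\nabla g\,d\rho>0.$$

Shrink $U$ so that it is bounded and $f(x_t,\cdot)$, $g$ and $na_t$ are uniformly bounded and analytic on it.

**Lemma 1.** (i) $\liminf nR_n(\infty)\ge V$.

(ii) Let $W$ be a polynomial in $e$ of degree $O(\log n)$, with coefficients which may depend on $\theta$. If $|W|\le Cn^{-3/5}$ with high probability, then $EW^2=O(n^{-6/5})$ uniformly.

*Proof:* Part (i) is the van Trees argument (Gill and Levit 1995). Fix $\sigma$, let $p_\theta$ be the density of $y$, and let $v$ be a smooth vector field compactly supported in the interior of $\Theta$. Set $S=\operatorname{div}_\theta(vp_\theta)/(\pi p_\theta)$. For any estimator $\hat g$ of finite risk, expectation over $(\theta,y)$ gives

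$$E(\hat g-g)S=\int v'\nabla g\,d\theta,\qquad ES^2=\int\frac{(\operatorname{div}v)^2+\sigma^{-2}v'F'Fv}{\pi}\,d\theta .$$

Apply the Cauchy–Schwarz inequality, integrate over $\sigma$, and let $n\to\infty$. Then let $v\to\pi\mathcal I^{-1}\nabla g$ in $L_2$.

For (ii), let $A$ be the exceptional event and $d$ the degree. By (F1),

$$EW^2\le Cn^{-6/5}+3^d\Pr(A)^{1/2}EW^2,$$

and $3^d\Pr(A)^{1/2}\to0$. □

The next lemma uses the one-step Gauss–Newton estimator (Hartley and Booker 1965).

**Lemma 2.** Let $T$ be a statistic and $d=O(\log n)$. Suppose that to each analytic $h$ on $U$ with $|h|\le1$ there corresponds a polynomial $P_h(y)$ of degree at most $d$. Suppose that, on one event of high probability,

$$|T-\theta|\le n^{-3/10},\qquad|P_h-h(T)|\le Cn^{-2}\quad\text{for all }h.$$

Then some polynomial $P$ of degree at most $d+1$ satisfies, uniformly,

$$E\,[P-g(\theta)-a(\theta)'e]^2=O(n^{-6/5}).\tag1$$

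In particular $P$ is efficient and $nR_n(\infty)\to V$.

*Proof:* Let $G=g(T)+a(T)'[y-f(T)]$. Since $F'a=\nabla g$, Taylor's theorem gives

$$G=g(\theta)+a(T)'e+O(|T-\theta|^2).$$

The $L_2(U)$ norm of $z\mapsto\sqrt n\,a(z)'e$ has bounded moments of all orders. By Cauchy's estimate, $|(a(T)-a(\theta))'e|\le n^{-2/5}|T-\theta|$ with high probability.

Now write $G=(g-a'f)(T)+n^{-1}\sum_t(na_t)(T)y_t$. Replacing each function of $T$ by its polynomial changes $G$ by $O(1/n)$ with high probability. Lemma 1 completes the proof. □

**Theorem 1.** (i) If the design is replicated and its mean vector is one-to-one on $\Theta$, then (1) holds for a polynomial of degree $O(\log n)$.

(ii) For any design, let $b\ge1$ and $2\le\Lambda\le(\log n)^2$ depend on $n$, with $b\log\Lambda=o(\log n)$. Let $w=w_n$ be analytic on a fixed neighborhood of $\Theta$, with $e^{-Cb}\le|w|\le e^{Cb}$ there. Suppose that polynomials $Z_\alpha(y)$ of degree at most $b$ satisfy, with high probability,

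$$|Z_\alpha/w(\theta)-\theta^\alpha|\le n^{-1/3}\Lambda^{|\alpha|}\quad\text{for all multi-indices }\alpha.\tag2$$

Then (1) holds for a polynomial of degree $O(b\log\Lambda)$.

*Proof:* (i) The map from $\theta$ to $E\bar y$ is an analytic embedding near $\Theta$. Nearest point projection onto its image provides an analytic left inverse $\Psi$ near the image of $\Theta$. Take $T=\Psi(\bar y)$, apply (F2) to $h\circ\Psi$, and use Lemma 2.

(ii) Shrink $U$ into the domain of $w$, and work on the event (2). Put $X_\alpha=Z_\alpha/Z_0$. For $L=C\Lambda$,

$$X_0=1,\qquad|\theta_i|\le L,\qquad|X_\alpha-\theta^\alpha|\le n^{-1/3}L^{|\alpha|}.$$

Let $T_i$ be $X_\alpha$ with $\alpha$ the $i$-th unit vector. Then $|T-\theta|\le n^{-3/10}$.

Consider a monomial $T_{i_1}\cdots T_{i_k}$ with $k\le m$, and let $\alpha(l)$ be the multi-index of its first $l$ factors. By telescoping,

$$T_{i_1}\cdots T_{i_k}=X_{\alpha(k)}+\sum_{l=1}^k\big[X_{\alpha(l-1)}T_{i_l}-X_{\alpha(l)}\big]\,T_{i_{l+1}}\cdots T_{i_k}.$$

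The $l$-th bracket is at most $4n^{-1/3}L^l$ in absolute value. Apply the same identity repeatedly to the trailing products, discarding each term as soon as it contains $J+1$ brackets. What remains has degree at most $D=2J+1$ in the $X_\alpha$, and at most $m^{J+1}$ terms are discarded. Thus each polynomial $q$ of degree $m$ has a counterpart $\tilde q$ of degree at most $D$ with

$$|q(T)-\tilde q(X)|\le\operatorname{mass}(q)\,(2L)^m(4mn^{-1/3})^{J+1}.\tag3$$

Take $J=\lceil K\log\Lambda\rceil$, with $K$ a constant to be chosen. Then $bD=o(\log n)$, so $|w|^{\pm D}$ and $|Z_0|^D$ are at most $n^{o(1)}$.

Given $h$ with $|h|\le1$, use (F2) to choose $q$ within $n^{-4}$ of $hw^{-D}$ on a real neighborhood of $\Theta$. Its degree is $m=\lceil C\log n\rceil$ and its mass is at most $e^{Cm}$, with constants independent of $K$. The bound (3) is at most $n^{C\log\Lambda-J/4}$, which is at most $n^{-4}$ for large $K$.

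It follows that $Q_h=Z_0^D\tilde q(X)$ is a polynomial in $y$ of degree at most $bD$, with

$$Q_h=Wh(T)+O(n^{-3}),\qquad W=[Z_0/w(T)]^D.$$

The harmonic function $\log|w|$ is $O(b)$ on $U$, so its gradient is $O(b)$ near $\Theta$. Hence $|W-1|\le n^{-1/4}$, and

$$P_h=Q_h\sum_{j=0}^7(1-Q_1)^j=h(T)+O(n^{-2}).$$

Apply Lemma 2. □

### A.3. Exponential Sums

The first step in the next proof is a discrete Remez inequality of the kind obtained by Yomdin (2011).

**Lemma 3.** Fix a cube $B\subset\mathbb R^p$ and $R\ge1$. There are $c,C$ with the following property. Let $b\ge1$, let $M$ be an integer, and let $\Lambda=M/b\ge R$. Suppose that every point of $bB$ is within $c/\Lambda$ of a finite set $S\subset bB$. Then there are real weights $c_\alpha(x)$, zero for $|\alpha|>M$, such that for all $\alpha$ and $|z|\le R$,

$$\sum_{x\in S}|c_\alpha(x)|\le e^{CM}\Lambda^{|\alpha|},\qquad\Big|\sum_{x\in S}c_\alpha(x)e^{x'z}-z^\alpha\Big|\le e^{CM}\Lambda^{|\alpha|-M}.$$

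*Proof:* Let $Q$ be a real polynomial of degree at most $M$ with $|Q|\le1$ on $S$. If $u\in B$ and $|Q(bu)|\ge2$, then $u$ is within $c/M$ of a zero of $Q(b\,\cdot)^2-4$. For small $c$, (F4) shows that such points fill at most half of $B$. By (F3), for $|\alpha|\le M$,

$$|\partial^\alpha Q(0)|\le e^{CM}\alpha!\,b^{-|\alpha|}\le e^{CM}\Lambda^{|\alpha|}.$$

The Hahn–Banach theorem now gives weights of the stated size such that $\sum c_\alpha(x)Q(x)=\partial^\alpha Q(0)$ for all $Q$ of degree at most $M$. Apply this to the Taylor polynomial of $x\mapsto e^{x'z}$, whose remainder on $bB$ is at most $(Cb/M)^M$. For $|\alpha|>M$, use $|z^\alpha|\le R^M\Lambda^{|\alpha|-M}$. □

**Lemma 4.** Let finitely many points $x_i$ span $\mathbb R^p$ and generate $\mathcal G$. There is a cube $B$ such that the points $\sum a_ix_i\in bB$ with integers $0\le a_i\le4b$ form a $\delta(b)$-net of $bB$ for large $b$, where:

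(i) $\delta(b)\to0$ if $\mathcal G$ is dense;

(ii) $\delta(b)\le Cb^{1-\kappa}$ if $(D_\omega)$ holds and $\kappa=(r/p)/[1+(r-1)\omega]>1$.

*Proof:* Choose $B$ inside $\{\sum s_ix_i:1\le s_i\le2\}$. Rounding the coefficients of a point of $bB$ leaves a remainder $v$ in a fixed bounded set. It suffices to approximate $v$ by an integer combination with coefficients at most $b$ in absolute value. Points near the boundary of $bB$ may first be moved inward, at the cost of a constant factor in $\delta(b)$. Compactness gives (i).

For (ii), use the usual transference argument. Order a basis of $\mathcal G$ so that $\xi_1,\dots,\xi_p$ span $\mathbb R^p$. For $N\ge1$, consider the lattice

$$\Big\{\Big(N^{r/p-1}\sum a_i\xi_i,\ a_{p+1}/N,\dots,a_r/N\Big):a\in\mathbb Z^r\Big\}.$$

Its determinant does not depend on $N$. A vector of length at most one has $|a|\le CN$, so by $(D_\omega)$ every nonzero vector has length at least $cN^{-\omega}$. Minkowski's second theorem (Cassels 1959) bounds the product of the successive minima by a constant. The covering radius is therefore at most $CN^{(r-1)\omega}$.

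Approximating $(N^{r/p-1}v,0)$ by a lattice point gives

$$|a|\le CN^{1+(r-1)\omega},\qquad\Big|\sum a_i\xi_i-v\Big|\le CN^{1-r/p+(r-1)\omega}.$$

Take $N^{1+(r-1)\omega}=cb$. □

Lemma 3 will be used with the following choices, where $K$ denotes a sufficiently large constant.

* **(a) Dense $\mathcal G$.** Let $\Lambda_0\to\infty$ sufficiently slowly. Take $M=\lceil\log n/\log\Lambda_0\rceil$ and $b=M/\Lambda_0$.
* **(b) The case of Lemma 4(ii).** Take $M=\lceil K\log n/\log\log n\rceil$ and $b=KM^{1/\kappa}$.
* **(c) A diffuse design.** Take $M=\lceil2\log n/\log\log n\rceil$ and $b=1$.

In each case $\Lambda\to\infty$, $M=o(\log n)$ and $\Lambda^M\ge n$. In (a) and (b), Lemma 4 supplies the required net. In (c), a grid of side $(\log n)^{-2}$ yields $n^{1-o(1)}$ disjoint sets of observations, each with inputs forming such a net, and the weights are averaged over these sets. In all cases, uniformly in $\alpha$ and $|z|\le R$,

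$$\sum|c_\alpha(x)|\le n^{o(1)}\Lambda^{|\alpha|},\qquad\Big|\sum c_\alpha(x)e^{x'z}-z^\alpha\Big|\le n^{-1+o(1)}\Lambda^{|\alpha|}.\tag4$$

In (c) the sums run over observations, and the averaged weights satisfy $\sum_tc_{\alpha,t}^2\le n^{-1+o(1)}\Lambda^{2|\alpha|}$. Hence, with high probability,

$$|\bar y-E\bar y|\le n^{-9/20}\ \text{ in (a) and (b)},\qquad\Big|\sum_tc_{\alpha,t}e_t\Big|\le n^{-9/20}\Lambda^{|\alpha|}\ \text{ for all }\alpha\text{ in (c)}.\tag5$$

The lower bounds require a finite difference operator which isolates one term of an exponential sum. The construction resembles that of Ingham (1936).

**Lemma 5.** For each $q$ there is a constant $C_q$ with the following property. Let $S\subset[-d,d]^q$ be finite, and let $m_1,\dots,m_q$ be positive odd integers. Suppose that any two points of $S$ differ by at least $C_qd/m_j$ in some coordinate $j$. Let $0<\eta_j\le1/d$ and $x_0\in S$.

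Then some combination $\mathcal D$ of the translations by $(i_1\eta_1,\dots,i_q\eta_q)$, with $0\le i_j\le2m_j$, fixes $u\mapsto e^{x_0'u}$ and annihilates $u\mapsto e^{x'u}$ for all other $x\in S$. Its mass is at most

$$\prod_j\big(C/(\eta_jd)\big)^{2m_j}.$$

*Proof:* Put $z_j(x)=(e^{\eta_jx_j}-1)/(4\eta_jd)$, which lies in $[-\frac12,\frac12]$. The vectors $(m_jz_j(x))_j$ are separated in the maximum norm by $K=C_q/(4e)$. Using the Chebyshev polynomials $\mathsf T_m$, set

$$\phi(z)=\prod_j\left[\frac{\mathsf T_{m_j}(z_j)}{m_jz_j}\right]^2.$$

This polynomial has $\phi(0)=1$, and $0\le\phi(z)\le\prod_j\min\{1,(m_jz_j)^{-2}\}$ on $[-1,1]^q$.

Comparison with a grid of spacing $K/2$ bounds each off-diagonal row sum of the symmetric matrix $\big(\phi(z(x)-z(\tilde x))\big)_{x,\tilde x\in S}$ by $(1+C/K^2)^q-1$. This is at most $\frac12$ when $C_q$ is large. Hence there are $\beta_x$ with $\sum|\beta_x|\le2$ such that

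$$Q(z)=\sum_x\beta_x\phi(z-z(x))$$

equals one at $z(x_0)$ and zero at the other $z(x)$. The mass of $Q$ is at most $\prod C^{m_j}$.

Substitute $\Delta_j/(4\eta_jd)$ for $z_j$, where $\Delta_j$ is the forward difference with step $\eta_j$. The resulting operator multiplies $e^{x'u}$ by $Q(z(x))$ and has the stated mass. □

### A.4. Exponential Regression

In this subsection $f(x,\theta)=e^{x'\theta}$, $f_t=f(x_t,\cdot)$ and $g=\theta_j$. The $j$-th unit vector is denoted by $\iota$.

**Lemma 6.** Suppose that (2) holds with $w=1$ for polynomials $Z_\alpha$ of degree at most $b=O(\log n)$, of which finitely many are nonzero. Suppose that $\Lambda\to\infty$ and $\Lambda=o(\log n)$. Then $nR_n(3b)\to V$.

*Proof:* For an entire function $h=\sum h_\alpha z^\alpha$, put $\|h\|=\sum|h_\alpha|\Lambda^{|\alpha|}$. By Cauchy's estimate at radius $2\Lambda$, any function bounded by $Ce^{C|z|}$ has norm at most $n^{o(1)}$.

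Replace $Z_0$ by one, and define the linear functionals

$$Z(h)=\sum h_\alpha Z_\alpha,\qquad\nu(h)=Z(h)-h(\theta).$$

On the event (2), $|\nu(h)|\le n^{-1/3}\|h\|$ and $\nu(1)=0$.

Let $A(u)$ be a fixed vector of real polynomials, and put $\mathcal I_n=F'F/n$. Define

$$n\,a_t^*(u)=A(u)'x_te^{x_t'u}+[\iota-\mathcal I_n(u)A(u)]'\,\mathcal I_n(0)^{-1}x_te^{-x_t'u}.$$

The matrices $\mathcal I_n(0)^{-1}$ are bounded because the support of $H$ spans $\mathbb R^p$. By construction $F(u)'a^*(u)=\iota$ for every $u$. Therefore

$$k(u,v)=v_j-u_j-\sum_ta_t^*(u)[f_t(v)-f_t(u)]$$

vanishes to second order at $v=u$. Taylor's integral formula gives $k=\sum_{i,l}(v-u)_i(v-u)_l\,k_{il}(u,v)$. Set

$$K(u,v,s)=\sum_{i,l}(v-u)_i(v-s)_l\,k_{il}(u,v).$$

Then $K(\cdot,\theta,\theta)=K(\theta,\theta,\cdot)=0$ and $K(\theta,\cdot,\theta)=k(\theta,\cdot)$. The functions $f_t$, $na_t^*$ and $K$ all have norm at most $n^{o(1)}$, uniformly in $t$.

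Consider the estimator

$$P=Z(g)+\sum_tZ(a_t^*)[y_t-Z(f_t)]-Z^{\otimes3}(K),$$

where $Z^{\otimes3}$ applies $Z$ in each of the three arguments. Its degree is at most $3b$. Write $Z$ as evaluation at $\theta$ plus $\nu$. The first two terms of $P$ sum to

$$\theta_j+a^*(\theta)'e+\nu(k(\theta,\cdot))+\nu\Big(\sum e_ta_t^*\Big)+O(n^{-2/3+o(1)}),$$

while

$$Z^{\otimes3}(K)=\nu(k(\theta,\cdot))+O(n^{-2/3+o(1)}).$$

By Minkowski's inequality, each fixed moment norm of $\|\sum e_ta_t^*\|$ is at most $n^{-1/2+o(1)}$. Thus $P=\theta_j+a^*(\theta)'e+O(n^{-3/5})$ with high probability.

If $A$ is uniformly close to $\mathcal I^{-1}\iota$ on $\Theta$, then $\lim n|a^*|^2$ is uniformly close to $\iota'\mathcal I^{-1}\iota$. Since $A$ is arbitrary, Lemma 1 proves the assertion. □

**Theorem 2.** For exponential regression the following hold.

(i) If the design is diffuse, then $d_n\le3$ for large $n$. If also $p=1$ and $\varepsilon$ is sufficiently small, then $d_n=3$ for large $n$.

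(ii) If the design is replicated and $\mathcal G$ is dense, then $d_n=o(\log n)$ for every coordinate. If $\mathcal G$ is not dense, then $d_n\asymp\log n$ for some coordinate.

(iii) Let the design be replicated with $r>p$. If it is Diophantine, then $d_n=(\log n)^{p/r+o(1)}$. If it is badly approximable, then $d_n\asymp(\log n/\log\log n)^{p/r}$.

*Proof: Upper bounds.* In case (c), take $Z_\alpha=\sum_tc_{\alpha,t}y_t$. In cases (a) and (b), represent each $x\in S$ as $\sum a_ix_i$ with $0\le a_i\le4b$, and take

$$Z_\alpha=\sum_xc_\alpha(x)\prod_i\bar y_i^{\,a_i}.$$

By (5), the product is within $e^{Cb}n^{-9/20}$ of $e^{x'\theta}$. Thus (4) and (5) give (2), with degree one in (c) and $O(b)$ otherwise. Apply Lemma 6, letting $\omega\to0$ for a Diophantine design. When $\mathcal G$ is not dense, use Theorem 1(i). In every case $nR_n(\infty)\to V$.

*Lower bounds in (ii) and (iii).* Suppose that $R_n(d)\le C/n$. For some $\sigma$, the bias of the explicit estimator,

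$$\beta(\theta)=\sum_{x\in S}c_xe^{x'\theta}-\theta_j,$$

satisfies $\int_\Theta\beta^2\le C/n$. Here $S$ consists of the sums of at most $d$ design points, including zero.

Under $(D_\omega)$, Lemma 5 applies with $Cd$ in place of $d$, $x_0=0$, all $m_i=m\asymp d^{r/p+\omega}$, and all $\eta_i=\eta=c/m$. For small $c$, the translations carry a fixed cube into $\Theta$. Since $\mathcal D\Delta_j\beta=-\eta$,

$$c/m\le Cn^{-1/2}(Cm/d)^{2pm}.$$

It follows that $m\ge c\log n/\log\log n$, which proves (iii).

If $\mathcal G$ is not dense, some $v\ne0$ satisfies $v'\mathcal G\subset\mathbb Z$. Choose $j$ with $v_j\ne0$. Along every line $\theta+sv$, the exponents in $s$ are integers of size $O(d)$. The same argument in this one direction, with $m\asymp d$, gives $c/d\le n^{-1/2}e^{Cd}$. This proves (ii).

*Lower bound in (i).* Let $p=1$. If the assertion fails, quadratics $P$ are efficient along a subsequence. Theorem 1(ii), with $b=1$, supplies an estimator satisfying (1). By the Pythagorean identity for the Bayes rule, both estimators are within $o(n^{-1/2})$ of that rule in $L_2$. Hence $P-\theta-a(\theta)'e$ has average square $o(1/n)$. Its Hermite components of orders one and zero give

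$$\int|\nabla P(f(\theta))-a(\theta)|^2d\theta=o(1/n),\qquad P(f(v))-P(f(u))\to v-u\ \text{ in }L_2(\Theta^2).$$

For a quadratic, the trapezoid rule is exact:

$$2[P(f(v))-P(f(u))]=[\nabla P(f(u))+\nabla P(f(v))]'[f(v)-f(u)].$$

Let $m_i(s)=\int x^ie^{xs}dH(x)$. Since $|f(v)-f(u)|=O(\sqrt n)$, passage to the limit gives

$$2(v-u)=\frac{m_1(u+v)-m_1(2u)}{m_2(2u)}+\frac{m_1(2v)-m_1(u+v)}{m_2(2v)}.$$

By analyticity this holds for all real $u,v$. Both fractions have the sign of $v-u$. Taking $u=0$ gives $|m_1(v)-m_1(0)|\le2m_2(0)|v|$. But $H$ is not concentrated at zero, so $|m_1|$ grows exponentially in at least one direction. This is a contradiction. □

### A.5. Example

The model, the function $g$ and the set $\Theta$ are now those of Section 5.

**Theorem 3.** Let $d$ depend on $n$, and suppose that $R_n(d)=O(1/n)$. Then, for large $n$:

(i) $d\ge c\log\log n$, whatever the bounded design;

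(ii) $d\ge c(\log n)^{1/r}$ if the design is replicated with rank $r$;

(iii) $d\ge c(\log n)^{1/r}(\log\log n)^{1-1/r}$ if it is also badly approximable.

*Proof:* Let $P$ be the explicit estimator, and choose $\sigma$ such that $\int_\Theta E(P-g)^2d\theta\le C/n$. Put

$$\mu(z)=EP(z+e),\qquad\beta(\theta)=\mu(f(\theta))-g(\theta).$$

The function $\mu$ is a polynomial of degree at most $d$. The Hermite expansion of $P$ gives

$$E_\theta P^2=\sum_\alpha\sigma^{2|\alpha|}[\partial^\alpha\mu(f(\theta))]^2/\alpha!.$$

Hence $\operatorname{Var}_\theta P\ge\sigma^2|\nabla\mu(f(\theta))|^2$. By the Cauchy–Schwarz inequality, also

$$|\mu(z)|^2\le E_\theta P^2\sum_{j=0}^d\frac{|z-f(\theta)|^{2j}}{\sigma^{2j}j!}\qquad(z\in\mathbb C^n).\tag6$$

*Restriction to a ray.* In $L_2(\Theta)$, $\|\beta\|\le Cn^{-1/2}$. The variance bound and $F'F=O(n)$ give $\|\nabla\beta\|\le C$.

Choose a closed interval $I\subset[\frac12,2]$ about one such that $I\tau$ is interior to $\Theta$. The trace inequality on a rectangle gives

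$$\int_I\beta(s\tau)^2ds\le C\|\beta\|(\|\beta\|+\|\nabla\beta\|)\le Cn^{-1/2}.$$

On this ray,

$$f(x,s\tau)=1.4(e^{-.4xs}-e^{-1.4xs}),\qquad g(s\tau)=(\log3.5)/s.$$

Thus the entire function $\psi(s)=\mu(f(s\tau))$ is within $Cn^{-1/4}$ of $(\log3.5)/s$ in $L_2(I)$.

Let $\eta=|I|/(4N)$, and let $\mathsf E$ denote translation by $\eta$. For $0\le\lambda_i\le1/\eta$, put

$$\mathcal L=\prod_{i=1}^N(\mathsf E-e^{-\eta\lambda_i})^2.$$

Its mass is at most $4^N$. On the left half of $I$,

$$\mathcal L\frac1s=\int_0^\infty\prod_i(e^{-\eta u}-e^{-\eta\lambda_i})^2e^{-su}\,du\ge e^{-CN},$$

as one sees by keeping only $u\ge2/\eta$. Consequently there is $c_0>0$ such that

$$\max|\mathcal L\psi|\ge e^{-CN}\qquad\text{whenever }N\le c_0\log n,\tag7$$

the maximum being over the left half of $I$.

*Proof of (ii).* The function $\psi$ is a combination of at most $Cd^r$ exponentials $e^{-\lambda s}$ with $0\le\lambda\le Cd$. Some $\mathcal L$ with $N=O(d^r)$ therefore annihilates it. By (7), $N>c_0\log n$.

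*Proof of (i).* Take all $\lambda_i=0$ and $N=\lfloor c_0\log n\rfloor$. For $R\ge4$, Cauchy's estimate gives

$$|\mathcal L\psi|\le\eta^{2N}\max_I|\psi^{(2N)}|\le(2/R)^{2N}\max_{|s|\le R}|\psi|.$$

By (7), for all $R$ exceeding a constant,

$$\log\max_{|s|\le R}|\psi(s)|\ge c\log n\,\log R.\tag8$$

Take $R=\log n$, so that $|f(s\tau)|\le n^C$ on the disc. Applying (6) at a point where $E_\theta P^2\le C$ bounds the left side of (8) by $Cd\log n$. This proves (i).

*Proof of (iii).* In view of (ii), assume that $r\ge2$ and $d\le(\log n)^{2/3}$. The disc of radius $n^{-1/2}$ about any point of $I\tau$ has area of order $1/n$. It therefore contains a point with $E_\theta P^2\le C$. By (6), $\mu$ is uniformly bounded within any fixed distance of $f(I\tau)$.

Write each design point as $x=\sum k_i\xi_i$ in a basis of $\mathcal G$. For $\zeta=(\zeta_2,\dots,\zeta_r)$, perturb its mean to

$$1.4(E_x^2-E_x^7),\qquad E_x=\exp\Big(-.2xs+\sum_{i\ge2}k_i\zeta_i\Big).$$

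Substituting the perturbed means into $\mu$ gives

$$\Psi(s,\zeta)=\sum_{a\in\mathbb Z^r,\ |a|\le Cd}c_a\exp\Big(-.2s\sum_ia_i\xi_i+\sum_{i\ge2}a_i\zeta_i\Big).$$

Here $\Psi(s,0)=\psi(s)$, and $|\Psi|\le C$ for $s\in I$ and $|\zeta|\le n^{-1/2}$.

Let $J$ be an odd integer asymptotic to $c_1\log\log n$. By (i), $J\le d$ when $c_1$ is small. Suppose that two distinct indices $a$ differ by at most $Cd/J$ in every coordinate $i\ge2$. Then either their values of $\sum a_i\xi_i$ differ by at least one, or the indices differ by $O(d/J)$ in the first coordinate too. In either case, by $(D_0)$, those values differ by at least $c(d/J)^{1-r}$.

Lemma 5 therefore applies with

$$m_1=m\asymp d(d/J)^{r-1},\quad\eta_1=c/m,\qquad m_i=J,\quad\eta_i=1/n\quad(i\ge2).$$

Evaluate its operator at the left endpoint of $I$, with $\zeta=0$. All translates lie in the region where $|\Psi|\le C$, so

$$|c_a|\le e^{Cd}(Cm/d)^{2m}n^{CJ}.$$

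Use this bound in (8), with $R=(\log n)/d\ge(\log n)^{1/3}$. The result is

$$c\log n\,\log\log n\le CJ\log n+Cm\log(Cm),$$

with constants independent of $c_1$. For small $c_1$ this forces $m\ge c\log n$. Thus $d^r\ge c\log n\,(\log\log n)^{r-1}$. □

**Theorem 4.** For the time of maximum yield the following hold.

(i) If the design is diffuse, then $d_n\asymp\log\log n$.

(ii) If the design is paired, of rank $r$, and badly approximable, then

$$d_n\asymp(\log n)^{1/r}(\log\log n)^{1-1/r}.$$

(iii) If the design is paired, of rank $r$, and Diophantine, then $d_n=(\log n)^{1/r+o(1)}$.

*Proof:* Write $f_x=f(x,\theta)$. For a diffuse design, positivity of $\mathcal I$ follows from analyticity in $x$ and the expansion

$$f_x=\theta_1x-\theta_1(\theta_1+\theta_2)x^2/2+\cdots.$$

For a paired design, the identity

$$f_{2x}/f_x=e^{-x\theta_1}+e^{-x\theta_2}$$

at $x=\xi_1$ and $x=2\xi_1$ recovers $\theta$ smoothly from the means. So $\mathcal I$ is positive definite and Theorem 1(i) applies. This gives the upper bound when $r=1$.

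In the remaining cases use choice (c) of Section A.3, or choice (b) for the points $\xi_1,\dots,\xi_r$ on the line. These points generate a subgroup of finite index in $\mathcal G$ and so inherit $(D_\omega)$.

*Responses at virtual times.* For a paired design put

$$s_j=\frac{f_{2\xi_j}}{f_{\xi_j}},\qquad\chi=\frac{2f_{4\xi_1}/f_{2\xi_1}-s_1^2}{f_{\xi_1}^2}=\Big(\frac{\theta_1-\theta_2}{\theta_1}\Big)^2.$$

The numbers $(s_j\pm\sqrt\chi\,f_{\xi_j})/2$ are $e^{-\xi_j\theta_2}$ and $e^{-\xi_j\theta_1}$. For $x=\sum a_j\xi_j$ with $0\le a_j\le4b$, therefore,

$$f_x=\frac1{\sqrt\chi}\left[\prod_j\Big(\frac{s_j+\sqrt\chi\,f_{\xi_j}}2\Big)^{a_j}-\prod_j\Big(\frac{s_j-\sqrt\chi\,f_{\xi_j}}2\Big)^{a_j}\right].$$

Only nonnegative even powers of $\sqrt\chi$ survive. The right side is thus a Laurent polynomial in the means at the design points, with exponents $O(b)$ and mass $e^{O(b)}$.

Let $\Pi$ be one monomial of degree $O(b)$ which clears all these denominators. Multiplying by $\Pi$ and evaluating at $\bar y$ gives polynomials $Y_x$ of degree $O(b)$. The means are bounded away from zero, so (5) yields

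$$Y_x/w_0(\theta)=f_x+O(e^{Cb}n^{-9/20}),\qquad w_0(\theta)=\Pi(E\bar y).$$

Also $e^{-Cb}\le|w_0|\le e^{Cb}$ on a fixed complex neighborhood of $\Theta$. For a diffuse design, use the observations themselves as the $Y_x$, with $w_0=1$.

*Estimators of monomials.* Let $h_j=(\theta_1^{j+1}-\theta_2^{j+1})/(\theta_1-\theta_2)$, and put

$$H_j=(-1)^j\sum_xc_{j+1}(x)Y_x\quad(j\ge0),\qquad H_{-1}=h_{-1}=0.$$

Apply (4) at $z=-\theta_2$ and $z=-\theta_1$, and subtract. Together with the bounds on the noise, this gives, with high probability and for all $j\ge0$,

$$|H_j/(w_0\theta_1)-h_j|\le n^{-2/5}\Lambda^j,\qquad|h_j|\le\Lambda^j.$$

Reparametrize by $\varphi=(\theta_1+\theta_2,\ \theta_1\theta_2)$. This is an analytic diffeomorphism near $\Theta$, and it preserves the assumptions of Section 2. For $k\ge l\ge0$, the Schur polynomials in two variables satisfy

$$S_{kl}=h_kh_l-h_{k+1}h_{l-1}=\varphi_2^lh_{k-l},\qquad\varphi_1S_{kl}=S_{k+1,l}+S_{k,l+1},$$

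where the last term is omitted when $k=l$. Hence $\varphi_1^i\varphi_2^j=\varphi_1^iS_{jj}$ is a sum of at most $2^i$ terms $S_{kl}$ with $k+l=i+2j$.

Define $Z_{(i,j)}$ by putting $H$ in place of $h$ in the quadratic expression for each term. It has degree $O(b)$. With $w=(w_0\theta_1)^2$,

$$|Z_{(i,j)}/w-\varphi_1^i\varphi_2^j|\le6\cdot2^in^{-2/5}\Lambda^{i+2j}\le n^{-1/3}(\Lambda^2)^{i+j}.$$

Here $\Lambda\le\log n$. Also $b\log\Lambda=o(\log n)$, because $b=1$ or $\kappa>1$. Theorem 1(ii) therefore gives an efficient estimator of degree $O(b\log\log n)$.

In (i), $b=1$. In (ii), $b\asymp(\log n/\log\log n)^{1/r}$. In (iii), $\kappa$ may be taken arbitrarily close to $r$. These are the stated upper bounds. They also show that $R_n(d_n)=O(1/n)$, so Theorem 3 supplies the lower bounds. □

## Footnote

1/ Gallant's uniform distribution on an ellipse qualifies when combined with the four-point distribution of $\sigma$ in his Table 1. His inverted gamma distribution does not, since it gives infinite average mean square error to polynomials of high degree. His discrete approximation to the prior on $\theta$ is also excluded.
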